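# Frequency-weighted $\mathcal H_2$ model order reduction via a corrected oblique projection: system-independent near-optimality bounds for regular weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed points of the oblique projection for frequency-weighted $\mathcal H_2$ model order reduction are known to be stationary when two cross-Gramians are reproduced exactly. The iteration does not enforce this hypothesis. In this paper, bounds are proved that do not need it. A low-rank correction of the projection is introduced and analysed for regular weights, that is, stable square weights invertible on the imaginary axis and at infinity. Along any sequence of stable fixed points whose errors at least halve, the squared relative deviations from stationarity sum to at most a constant that depends only on the weights. The uncorrected projection has this property for one regular weight and can lose it for two. If an associated unweighted problem is solved globally, the corrected model is within a factor $1+\varepsilon$ of the global weighted optimum of the same order at all but $O(\varepsilon^{-2})$ orders, independently of the system. The exponent $2$ is sharp. For arbitrary stable weights, a weaker guarantee with additional states is proved.

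**Keywords:** $\mathcal H_2$-optimal; frequency weights; model order reduction; oblique projection; near-optimality

## 1. Introduction

Model order reduction (MOR) replaces a large dynamical system by a reduced-order model (ROM) that is cheaper to simulate. In applications such as controller reduction, some frequencies matter more than others, and the error is measured through input and output weights (Enns, 1984).

Without weights, the minimal stationary points of the $\mathcal H_2$ error are the fixed points of an oblique projection (Wilson, 1970; Van Dooren et al., 2008). This underlies the iterative rational Krylov algorithm (Gugercin et al., 2008). With weights, optimality conditions are given in (Halevi, 1990; Anić et al., 2013; Petersson, 2013; Breiten et al., 2015). Nonlinear optimization can meet them, but stationarity alone says nothing about the distance to the global optimum. In approximation theory, uniqueness of weighted critical points is studied in (Leblond et al., 2002), and asymptotic error rates for particular classes of functions are obtained in (Baratchart et al., 2012).

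The closest work is that of Breiten et al. (2015) for one weight and of Zulfiqar et al. (2021) for two. Theorems 3.2 and 3.3 of the latter paper state that a fixed point of their algorithm, FWHMOR, is stationary provided the projection reproduces two cross-Gramians exactly. Both papers argue that optimality is approached as the order grows. To our knowledge, no bound on the deviation in terms of the weights alone has been proved, and neither has a comparison with the global optimum.

This paper supplies both. The results are as follows.

1. For stable square weights whose determinants are not identically zero, a corrected projection is constructed. Its fixed points include all models covered by the theorems of Zulfiqar et al. They are exactly stationary under a strictly weaker hypothesis (Theorem 3.3).
2. For regular weights, no hypothesis on the cross-Gramians is needed. The relative deviations of all stable fixed points obey one inequality whose constant does not depend on the system or its order (Theorem 3.6). Such an inequality also holds for FWHMOR with one regular weight, but it fails for FWHMOR with two (Proposition 3.1).
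3. For regular weights, global solutions of an unweighted problem give models within a factor $1+\varepsilon$ of the global weighted optimum at all but $O(\varepsilon^{-2})$ orders (Theorem 4.1). This count is sharp in $\varepsilon$ (Theorem 4.5).
4. For arbitrary stable weights, including band-pass filters, an unweighted global solution and $n_i+n_o$ additional states suffice to reach the optimal error of order $r$ within any tolerance (Theorem 4.2). Here $n_i$ and $n_o$ are the orders of the weights.

Several ingredients are borrowed. Taking the stable part after multiplication by antistable weights comes from weighted Hankel-norm approximation (Latham and Anderson, 1985; Zhou, 1995). Subtracting cross terms from weighted Gramians resembles the method of Lin and Chiu (1992). The all-pass factorization of the error is standard; see (Wolf, 2014). The main new step is Lemma 3.4, which shows that the residuals of *different* fixed points are almost orthogonal. It is related in spirit to the description of best approximants by generalized Hankel singular vectors (Baratchart and Seyfert, 2002).

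Section 2 fixes the setting. Section 3 treats the optimality conditions, and Section 4 treats global optimality. Two exact examples are given in Section 5, and Section 6 concludes.

## 2. Preliminaries

This section states the problem and recalls the fixed points of FWHMOR. Table 1 lists the notation. All systems are real, and complex functions appear only as auxiliary objects in Section 4.3.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $F^\sim$, $F^{-\sim}$ | $F(-s)^T$ and its inverse |
| $\int F$ | $\frac1{2\pi}\int_{\mathbb R}F(j\omega)\,d\omega$ |
| $\langle F,G\rangle$, $\lVert F\rVert$ | $\operatorname{tr}\int FG^\sim$ and the associated norm |
| $\lVert\cdot\rVert_2$, $\lVert\cdot\rVert_\infty$ | spectral norm, and its supremum on the imaginary axis |
| $[\cdot]_+$, $[\cdot]_-$ | orthogonal projections of $\mathcal L_2$ onto $\mathcal H_2$ and $\mathcal H_2^\perp$ |
| $\Sigma_r$ | stable strictly proper systems of McMillan degree at most $r$ |

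### 2.1. Problem Setting

Let $H=C(sI-A)^{-1}B$ be a stable system of order $n$ with $m$ inputs and $p$ outputs. Let $\tilde H=\tilde C(sI-\tilde A)^{-1}\tilde B$ be a stable ROM of order $r$. A common feedthrough term cancels in the error and is omitted. Write
$$x=(sI-A)^{-1}B,\qquad y=C(sI-A)^{-1},$$
and define $\tilde x,\tilde y$ likewise.

The weights $W_i=C_i(sI-A_i)^{-1}B_i+D_i$ and $W_o=C_o(sI-A_o)^{-1}B_o+D_o$ are stable and square, of orders $n_i$ and $n_o$. Except in Theorem 4.2(b), their determinants are assumed not to vanish identically. The aim is to minimize $\|E_w\|$, where
$$E=H-\tilde H,\qquad E_w=W_oEW_i.$$

The weights are called *regular* if they are invertible at every point of $j\mathbb R\cup\{\infty\}$. We put $\nu=n_i+n_o$ and $d=\nu\min(m,p)$, and for regular weights
$$\kappa=\|W_i\|_\infty\|W_i^{-1}\|_\infty\|W_o\|_\infty\|W_o^{-1}\|_\infty .$$

The first-order variations of $\tilde H$ form the space $\mathcal S(\tilde H)=\{\tilde y\dot B+\dot C\tilde x+\tilde y\dot A\tilde x\}$, where $\dot A,\dot B,\dot C$ are constant. For $E\ne0$, define the *relative deviation*
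$$\delta=\max_{0\ne\dot H\in\mathcal S(\tilde H)}\frac{\langle E_w,W_o\dot HW_i\rangle}{\|E_w\|\,\|W_o\dot HW_i\|}\in[0,1].$$
The first-order optimality conditions hold exactly when $\delta=0$. In the weighted metric, the gradient of $\|E_w\|^2$ has length $2\delta\|E_w\|$. The gradient is therefore small for *every* accurate model, and the informative quantity is $\delta$.

If $A_1,A_2$ are Hurwitz and $A_1Z+ZA_2^T+K=0$, then
$$(sI-A_1)^{-1}K(-sI-A_2^T)^{-1}=(sI-A_1)^{-1}Z+Z(-sI-A_2^T)^{-1}.\tag{1}$$
This identity is also used with $s$ replaced by $-s$. It implies that, for every stable proper rational $\Theta$,
$$[\Theta^\sim\tilde x]_+=\hat C\tilde x\quad\text{for some constant matrix }\hat C.\tag{2}$$

The following standard facts are also needed (Peller, 2003).

- A stable scalar function with poles $-\bar\zeta_1,\dots,-\bar\zeta_r$ has the Blaschke product $b=\prod_k(s-\zeta_k)/(s+\bar\zeta_k)$. The space $\mathcal K_b=\mathcal H_2\ominus b\mathcal H_2$ consists of the strictly proper functions with the denominator of $b$. Its orthogonal projection is denoted by $\Pi_b$. For a minimal scalar ROM, $\mathcal S(\tilde H)=\mathcal K_{b^2}$.
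- By Kronecker's theorem, a scalar $G\in\mathcal H_2$ lies in $\Sigma_r$ exactly when the Hankel form $(f,g)\mapsto\langle G,fg\rangle$ on stable strictly proper rational functions has rank at most $r$.
- The set $\Sigma_r$ is weakly closed, also in the matrix case, and unweighted best approximants exist (Baratchart, 1986).

A best approximant in $\Sigma_r$ with nonzero error has degree exactly $r$, since otherwise a first-order term would improve it.

### 2.2. Frequency-weighted Oblique Projection

We keep the notation of Zulfiqar et al. (2021). Let $P_i$ be the controllability Gramian of $W_i$ and $Q_o$ the observability Gramian of $W_o$. Put $\bar B=P_iC_i^T+B_iD_i^T$ and $\bar C=B_o^TQ_o+D_o^TC_o$. The required blocks of the Gramians of $E_w$ are
$$P_{12}=\int x\Phi_i\tilde x^\sim,\qquad Q_{12}=-\int y^\sim\Phi_o\tilde y,\qquad\text{where }\Phi_i=W_iW_i^\sim,\ \Phi_o=W_o^\sim W_o,$$
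together with the solutions of
$$\begin{aligned}AP_{13}+P_{13}A_i^T+B\bar B^T&=0,&\tilde AP_{23}+P_{23}A_i^T+\tilde B\bar B^T&=0,\\A^TQ_{14}+Q_{14}A_o+C^T\bar C&=0,&\tilde A^TQ_{24}+Q_{24}A_o-\tilde C^T\bar C&=0.\end{aligned}\tag{3}$$

A stable ROM is an *FWHMOR fixed point* if there are $\tilde V,\tilde W\in\mathbb R^{n\times r}$ with $\tilde W^T\tilde V=I$ such that
$$\operatorname{Ran}\tilde V=\operatorname{Ran}P_{12},\quad\operatorname{Ran}\tilde W=\operatorname{Ran}Q_{12},\quad(\tilde A,\tilde B,\tilde C)=(\tilde W^TA\tilde V,\tilde W^TB,C\tilde V).$$
Such a ROM is minimal, because $P_{12}$ and $Q_{12}$ have rank $r$. The definition covers both normalizations used by Zulfiqar et al. Their theorems give stationarity under the hypothesis
$$P_{13}=\tilde VP_{23},\qquad Q_{14}=-\tilde WQ_{24}.\tag{4}$$

For identity weights, Wilson's theorem states that these fixed points are exactly the minimal stable stationary points of $\|H-\tilde H\|^2$ (Wilson, 1970; Van Dooren et al., 2008).

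## 3. Frequency-weighted $\mathcal H_2$-optimality of Fixed Points

This section first shows that the double-sided projection needs a correction. The correction is then constructed, and its deviation from optimality is bounded.

### 3.1. Limitation of the Uncorrected Projection

Without (4), the relative deviation can stay close to its largest possible value while the order grows and the error falls.

**Proposition 3.1.** *Let $W_i=W_o=(s+z)/(s+1)$ with $z>0$, $z\ne1$. For every $N\ge1$ and $\varepsilon\in(0,1)$, there is a stable scalar $H$ with FWHMOR fixed points $\tilde H_1,\dots,\tilde H_N$ of increasing orders such that*
$$\delta_k>1-\varepsilon,\qquad0<\|E_{w,k}\|<\varepsilon\|E_{w,k-1}\|,\qquad\text{where }E_{w,0}=W_oHW_i.$$

*Proof.* Call a strictly proper rational function admissible if its poles are simple, negative, and different from $-1$ and $-z$. Its *nodes* are the point $1$ and the mirror images of its poles. For $\lambda>\max(1,z)$, put $g_\pm=\frac12(1/\lambda\mp1/z)$ and
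$$h_\lambda=\frac{(1+z)^2g_+}{s-z}+\frac{(1-z)^2g_-}{s+z},\qquad S_\lambda=\frac{(\lambda-1)^2}{\lambda(s+\lambda)}.$$

*Step 1: a family of fixed points.* Let $H_1$ be admissible of degree $r-1$, let $\lambda$ exceed its nodes, and let $\eta>0$. Put $\tilde H=H_1+\eta S_\lambda$ and $\hat H=H_1+\eta h_\lambda$. We claim that $\tilde H$ is a fixed point for every stable $H$ such that $H-\hat H$ vanishes to second order at the nodes of $\tilde H$.

Let $-\sigma_k$ be the poles of $\tilde H$, and let $\Phi=(z^2-s^2)/(1-s^2)$. For suitable constants $c_k$,
$$f_k:=\Big[\frac{\Phi}{\sigma_k-s}\Big]_-=\frac{\Phi}{\sigma_k-s}-\frac{c_k}{s+1}.$$
By Cauchy's formula, $P_{12}$ and $Q_{12}$ have the same ranges as $V=[f_k(A)B]_k$ and $W=[f_k(A^T)C^T]_k$. It suffices to show that $W^TV$ is invertible and
$$CV(sW^TV-W^TAV)^{-1}W^TB=\tilde H.$$

Each entry of the four projected matrices is $Cf(A)B$, with $f=f_k$, $f_kf_l$ or $sf_kf_l$. This number is minus the sum of the residues of $fH$ at the poles of $f$. Those poles are nodes and are at most double. We may therefore replace $H$ by $\hat H$.

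Take a diagonal realization of $\hat H$ of order $r+1$. Let its last block $(A_0,B_0,C_0)$ realize $\eta h_\lambda$, with $A_0=\operatorname{diag}(z,-z)$. The $f_k$ are independent, and a nonzero combination of them has at most $r$ finite zeros. Thus $V$ and $W$ have rank $r$. Since $\Phi(\pm z)=0$, their ranges are $\mathbb R^{r-1}\oplus\mathbb Rv$ and $\mathbb R^{r-1}\oplus\mathbb Rw$, where $v=(A_0+I)^{-1}B_0$ and $w^T=C_0(A_0+I)^{-1}$. Direct calculation gives
$$w^Tv=\eta/\lambda,\qquad w^TA_0v=-\eta,\qquad w^TB_0=C_0v=\eta(1/\lambda-1).$$
Hence $W^TV$ is invertible, and the projected system is $H_1+\eta S_\lambda$.

*Step 2: stable interpolants.* Let $\Lambda\subset(0,\infty)\setminus\{z\}$ be finite. Choose a polynomial $q$ of degree $2|\Lambda|$ with $1/q$ admissible, and set
$$u_\Lambda=h_\lambda-\frac{\ell(s)\prod_{a\in\Lambda}(1-s/a)^2}{q(s)(s^2-z^2)},$$
where the polynomial $\ell$ of degree at most one cancels the poles at $\pm z$. Then $u_\Lambda$ is admissible and agrees with $h_\lambda$ to second order on $\Lambda$. For fixed $q$, the coefficients of $\ell$ and of the product converge as $\lambda\to\infty$. This remains true if one point of $\Lambda$ is $\lambda$ itself. Thus $\|u_\Lambda\|$ stays bounded.

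*Step 3: induction.* Start from any nonzero admissible system. Suppose an admissible $H^{\rm old}$ has the first $k$ required fixed points, and let $\Lambda$ consist of $1$ and their nodes. Put $H_1=H^{\rm old}-\eta u_\Lambda$, choosing the zeros of $q$ to be new poles. Enlarge $\Lambda$ to $\Lambda'$ by adding $\lambda$ and the mirror images of the poles of $H^{\rm old}$ and of the zeros of $q$. Put $H=H_1+\eta u_{\Lambda'}$, again with new poles.

By Step 1, $H_1+\eta S_\lambda$ is a fixed point for $H$. Its order exceeds $\deg H^{\rm old}$, and hence all earlier orders. The earlier fixed points persist, because $H-H^{\rm old}$ vanishes to second order on $\Lambda$.

The new error is $\eta(u_{\Lambda'}-S_\lambda)$. The function $S_\lambda$ is a tangent direction, and $\|S_\lambda\|\to\infty$. Hence $\delta\to1$ as $\lambda\to\infty$, uniformly in $\eta$. Fix a large $\lambda$. Then choose $\eta$ so small that the new error is as small as required and the earlier strict inequalities survive. ∎

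### 3.2. Corrected Projection and Conditions for Exact Optimality

We factor the spectra of the weights in the opposite order. By spectral factorization and the positive real lemma (Youla, 1961; Anderson, 1967), there are square functions
$$M_i=J_i+K_i(sI-A_i)^{-1}\bar B,\qquad M_o=J_o+\bar C(sI-A_o)^{-1}K_o,$$
invertible in the open right half-plane, with
$$M_i^\sim M_i=\Phi_i,\qquad M_oM_o^\sim=\Phi_o.$$
The lemma is applied to a minimal realization of $\frac12D_iD_i^T+C_i(sI-A_i)^{-1}\bar B$, and dually for $M_o$. The result is lifted by the Kalman decomposition. For regular weights, $M_i^{-1}$ and $M_o^{-1}$ are stable and proper.

Define $\mathcal TE=[M_o^\sim EM_i^\sim]_+$ and $\mathcal RE=[M_o^\sim EM_i^\sim]_-$. For all $E_1,E_2\in\mathcal H_2$,
$$\langle W_oE_1W_i,W_oE_2W_i\rangle=\langle\mathcal TE_1,\mathcal TE_2\rangle+\langle\mathcal RE_1,\mathcal RE_2\rangle.\tag{5}$$

Let $\Xi_i$ be the observability Gramian of $(A_i,K_i)$ and $\Xi_o$ the controllability Gramian of $(A_o,K_o)$. Put
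$$\begin{aligned}B_\star&=BJ_i^T+P_{13}K_i^T,&\tilde B_\star&=\tilde BJ_i^T+P_{23}K_i^T,\\C_\star&=J_o^TC+K_o^TQ_{14}^T,&\tilde C_\star&=J_o^T\tilde C-K_o^TQ_{24}^T,\\P_\star&=P_{12}-P_{13}\Xi_iP_{23}^T,&Q_\star&=Q_{12}-Q_{14}\Xi_oQ_{24}^T.\end{aligned}\tag{6}$$

A stable ROM is a *corrected fixed point* if, for some $\tilde V,\tilde W$ with $\tilde W^T\tilde V=I$,
$$\operatorname{Ran}\tilde V=\operatorname{Ran}P_\star,\quad\operatorname{Ran}\tilde W=\operatorname{Ran}Q_\star,\quad(\tilde A,\tilde B_\star,\tilde C_\star)=(\tilde W^TA\tilde V,\tilde W^TB_\star,C_\star\tilde V).\tag{7}$$

**Proposition 3.2.** *For every stable ROM, the following hold.*

*(a) $G:=\mathcal TH=C_\star(sI-A)^{-1}B_\star$ and $\tilde G:=\mathcal T\tilde H=\tilde C_\star(sI-\tilde A)^{-1}\tilde B_\star$. Moreover,*
$$AP_\star+P_\star\tilde A^T+B_\star\tilde B_\star^T=0,\qquad A^TQ_\star+Q_\star\tilde A-C_\star^T\tilde C_\star=0.\tag{8}$$

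*(b) With $\Delta_i=CP_{13}-\tilde CP_{23}$ and $\Delta_o=Q_{14}^TB_\star+Q_{24}^T\tilde B_\star$,*
$$\mathcal RE=M_o^\sim\Delta_i(-sI-A_i^T)^{-1}K_i^T+K_o^T(-sI-A_o^T)^{-1}\Delta_o.$$

*(c) For fixed $\tilde A$, the maps $\tilde B\mapsto\tilde B_\star$ and $\tilde C\mapsto\tilde C_\star$ are linear bijections. The map $\mathcal T$ is a degree-preserving bijection of each $\Sigma_r$.*

*Proof.* Equations (1) and (3) give
$$\begin{aligned}xM_i^\sim&=(sI-A)^{-1}B_\star+P_{13}(-sI-A_i^T)^{-1}K_i^T,\\M_o^\sim y&=C_\star(sI-A)^{-1}+K_o^T(-sI-A_o^T)^{-1}Q_{14}^T.\end{aligned}\tag{9}$$
The same identities hold for the ROM, with $P_{23}$ and $-Q_{24}$ in place of $P_{13}$ and $Q_{14}$. Applying the first and then the second to $M_o^\sim HM_i^\sim$ and $M_o^\sim\tilde HM_i^\sim$ gives the two realizations and (b).

Stable and antistable terms are orthogonal, so (9) also gives
$$P_{12}=\int(xM_i^\sim)(\tilde xM_i^\sim)^\sim=\int(sI-A)^{-1}B_\star\tilde B_\star^T(-sI-\tilde A^T)^{-1}+P_{13}\Xi_iP_{23}^T.$$
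This is the first equation in (8), and the second is dual.

For (c), suppose $\xi(sI-\tilde A)^{-1}\tilde B_\star=0$ for a row vector $\xi$. By (9), $\xi\tilde xM_i^\sim$ has no pole in the open left half-plane. Neither has $M_i^{-\sim}$, so $\xi\tilde x=0$. The converse follows by taking stable parts. Thus $\tilde B\mapsto\tilde B_\star$ is injective, hence bijective, and it preserves controllability in both directions. The dual argument treats $\tilde C$ and observability. ∎

For $E\ne0$, put
$$e=\|\mathcal TE\|=\|G-\tilde G\|>0,\qquad\gamma=\|\mathcal RE\|/e.$$
By (5), $\|E_w\|^2=(1+\gamma^2)e^2$.

**Theorem 3.3.** *Let the weights be stable and square, with determinants that are not identically zero.*

*(a) The corrected fixed points are exactly the minimal stable ROMs for which $\tilde G$ is a stationary point of $\|G-\tilde G\|^2$. One exists for every order $1\le r<\deg H$.*

*(b) A corrected fixed point satisfies the weighted optimality conditions if and only if $\mathcal RE\perp\mathcal R\mathcal S(\tilde H)$. In particular, it does so if $\Delta_i=0$ and $\Delta_o=0$. Whenever $E\neq0$, it satisfies $\delta\le\gamma/\sqrt{1+\gamma^2}$.*

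*(c) Every FWHMOR fixed point that satisfies (4) is a corrected fixed point with $\Delta_i=0$ and $\Delta_o=0$.*

*Proof.* (a) By (8), condition (7) is the unweighted fixed-point condition for $G$. Apply Wilson's theorem and Proposition 3.2(c). Best approximants of $G$ give existence.

(b) Differentiating the realization of $\tilde G$ shows that $\mathcal T\mathcal S(\tilde H)\subset\mathcal S(\tilde G)$. By (a) and (5),
$$\langle E_w,W_o\dot HW_i\rangle=\langle\mathcal RE,\mathcal R\dot H\rangle\qquad\text{for }\dot H\in\mathcal S(\tilde H).$$
The claims follow from Proposition 3.2(b) and $\|\mathcal R\dot H\|\le\|W_o\dot HW_i\|$.

(c) Substituting (4) into (6) gives $\tilde W^TB_\star=\tilde B_\star$, $C_\star\tilde V=\tilde C_\star$, and $P_\star=\tilde VX$ for some $X$. Multiplying (8) by $\tilde W^T$ shows that $X$ is the Gramian of the controllable pair $(\tilde A,\tilde B_\star)$. Hence $\operatorname{Ran}P_\star=\operatorname{Ran}\tilde V$, and dually $\operatorname{Ran}Q_\star=\operatorname{Ran}\tilde W$. Finally,
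$$\Delta_i=(C\tilde V-\tilde C)P_{23}=0,\qquad\Delta_o=Q_{24}^T(\tilde B_\star-\tilde W^TB_\star)=0.\qquad∎$$

**Remark 1.** Parts (b) and (c) contain the theorems of Zulfiqar et al. for these weights. Hypothesis (4) consists of $n(n_i+n_o)$ scalar equations, whereas $\Delta_i=0$, $\Delta_o=0$ consists of $pn_i+mn_o$. Section 5 shows that the new hypothesis is strictly weaker.

### 3.3. Bounds on the Deviation from Optimality

We now drop all hypotheses on the cross-Gramians. The idea is that fixed points with very different errors have almost orthogonal residuals. The deviation is controlled by the component of the residual in a fixed finite-dimensional space. Only a few almost orthogonal residuals can have a large component there.

**Lemma 3.4.** *Let $W_o=I$ and let $W_i$ be regular. For every FWHMOR fixed point there is a stable square all-pass function $L$ such that $L^\sim\tilde y\in\mathcal H_2^\perp$ and*
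$$U:=L^\sim E=[L^\sim H]_+,\qquad\int U\Phi_i\tilde x^\sim=0.\tag{10}$$
*For two fixed points of the same system, of any orders,*
$$\Big\|\int U_1\Phi_iU_2^\sim\Big\|_2\le\kappa\min\big(\|E_1W_i\|,\|E_2W_i\|\big)^2.\tag{11}$$

*Proof.* Here $A^TQ_{12}+Q_{12}\tilde A=C^T\tilde C$, and $Q_{12}=-\tilde W\tilde Q$ for an invertible $\tilde Q$. Multiplication by $\tilde V^T$ shows that $\tilde Q$ is the observability Gramian of the ROM. Put
$$L=I-\tilde y\tilde Q^{-1}\tilde C^T,\qquad Z=-\tilde C\tilde Q^{-1}(-sI-\tilde A^T)^{-1}\tilde Q,\qquad C_\perp=C-\tilde C\tilde W^T.$$
Applying (1) to $\tilde y^\sim\tilde y$ and $\tilde y^\sim y$ gives
$$L^\sim\tilde y=Z,\qquad L^\sim y=C_\perp(sI-A)^{-1}+Z\tilde W^T.$$
Thus $L^\sim L=L^\sim-Z\tilde Q^{-1}\tilde C^T=I$. Since $\tilde W^TB=\tilde B$, we get $L^\sim E=C_\perp x=[L^\sim H]_+$. Since $C_\perp\tilde V=0$, we get $\int U\Phi_i\tilde x^\sim=C_\perp P_{12}=0$.

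For two fixed points, write $H=\tilde H_2+E_2$. By (2),
$$U_1=[L_1^\sim H]_+=\hat C\tilde x_2+[L_1^\sim E_2]_+.$$
The first term contributes nothing to the integral in (11), by (10). The Cauchy–Schwarz inequality bounds the contribution of the second by
$$\|[L_1^\sim E_2]_+W_i\|\,\|U_2W_i\|\le\|W_i\|_\infty\|E_2\|\,\|E_2W_i\|\le\kappa\|E_2W_i\|^2.$$
Interchanging the indices gives (11). ∎

**Lemma 3.5.** *Let $e_1\ge\dots\ge e_N>e_{N+1}=0$ and $w_k=1-e_{k+1}/e_k$. Let the matrix functions $F_k\in\mathcal L_2$ satisfy $\|\int F_kF_l^\sim\|_2\le c\min(e_k,e_l)^2$. If $\Pi$ projects every row orthogonally onto a fixed space of dimension $t$, then*
$$\sum_kw_k\,\|\Pi F_k\|^2/e_k^2\le2ct.$$

*Proof.* We use the Schur test. Put $m_{kl}=\min(e_k/e_l,e_l/e_k)$. We have $w_le_l=e_l-e_{l+1}$, and $w_l/e_l\le1/e_{l+1}-1/e_l$ for $l<N$. Telescoping over $l\ge k$ and over $l<k$ gives $\sum_lw_lm_{kl}\le2$.

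For a row function $f$ of norm one, put
$$\xi_k=e_k^{-1}\int F_kf^\sim,\qquad\sigma=\sum_kw_k\|\xi_k\|_2^2,\qquad g=\sum_kw_ke_k^{-1}\xi_k^TF_k.$$
Then $\sigma=\langle g,f\rangle$, and
$$\sigma^2\le\|g\|^2\le c\sum_{k,l}w_kw_lm_{kl}\,\frac{\|\xi_k\|_2^2+\|\xi_l\|_2^2}{2}\le2c\sigma.$$
Thus $\sigma\le2c$. Sum over an orthonormal basis of the given space. ∎

**Theorem 3.6.** *Let the weights be regular, and let $H$ be any stable system.*

*(a) Let $\tilde H_1,\dots,\tilde H_N$ be corrected fixed points of any orders. Suppose $e_k=\|\mathcal TE_k\|$ satisfies $e_1\ge\dots\ge e_N>e_{N+1}:=0$. Then $\delta_k\le\gamma_k$ and*
$$\sum_{k=1}^N\Big(1-\frac{e_{k+1}}{e_k}\Big)\gamma_k^2\le2d(\kappa^2-1).\tag{12}$$

*(b) For any corrected fixed points whose weighted errors are nonzero and satisfy $\|E_{w,k+1}\|\le\frac12\|E_{w,k}\|$,*
$$\sum_k\delta_k^2\le4d(\kappa^2-1)\lceil\log_2(2\kappa)\rceil.$$

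*(c) Let $W_o=I$, and let $\tilde H_1,\dots,\tilde H_N$ be FWHMOR fixed points. Suppose $\hat e_k=\|E_{w,k}\|$ satisfies $\hat e_1\ge\dots\ge\hat e_N>\hat e_{N+1}:=0$. Then*
$$\sum_{k=1}^N\Big(1-\frac{\hat e_{k+1}}{\hat e_k}\Big)\delta_k^2\le2n_i\kappa(\kappa-1)^2.$$

*Proof.* (a) Multiplication by $M_i^{\sim}$, $M_o^{\sim}$ or their inverses preserves $\mathcal H_2^\perp$. Hence
$$\mathcal T^{-1}F=[M_o^{-\sim}FM_i^{-\sim}]_+.$$
On the imaginary axis, the factors have the same singular values as the weights. With (5), this gives
$$e\le\|E_w\|\le\kappa e,\qquad\|\mathcal R\mathcal T^{-1}F\|^2\le(\kappa^2-1)\|F\|^2.\tag{13}$$

Choose real Hurwitz polynomials $\chi_i,\chi_o$ of degrees $n_i,n_o$ such that $\chi_iM_i^{-1}$ and $\chi_oM_o^{-1}$ are polynomial. Put $\chi=\chi_i\chi_o$ and $\theta=\chi^\sim/\chi$, and let $\Pi_\theta$ act entrywise. If $F\in\theta\mathcal H_2$, then $M_o^{-\sim}FM_i^{-\sim}$ is stable, so $\mathcal R\mathcal T^{-1}F=0$. Thus $\mathcal R\mathcal T^{-1}=\mathcal R\mathcal T^{-1}\Pi_\theta$. For $F_k=G-\tilde G_k$, it follows that
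$$\gamma_k^2\le(\kappa^2-1)a_k,\qquad a_k:=\|\Pi_\theta F_k\|^2/e_k^2.\tag{14}$$

Apply Lemma 3.4 to $G$ with identity weights. It gives $F_k=L_kU_k$ and $\|\int U_kU_l^\sim\|_2\le\min(e_k,e_l)^2$. Since $L_k\theta\mathcal H_2\subset\theta\mathcal H_2$,
$$\|\Pi_\theta F_k\|=\operatorname{dist}(L_kU_k,\theta\mathcal H_2)\le\operatorname{dist}(L_kU_k,L_k\theta\mathcal H_2)=\|\Pi_\theta U_k\|.$$
The rows with entries in $\mathcal K_\theta$ form a space of dimension $m\nu$, so Lemma 3.5 applies with $c=1$ and $t=m\nu$. Applying the same argument to the transposed systems replaces $m$ by $p$. Therefore
$$\sum_k(1-e_{k+1}/e_k)\,a_k\le2d.\tag{15}$$
Together with (14), this proves (12). The inequality $\delta_k\le\gamma_k$ follows from Theorem 3.3(b).

(b) Let $t=\lceil\log_2(2\kappa)\rceil$. By (13), $e_{k+t}\le e_k/2$. Apply (a) to each residue class of $k$ modulo $t$.

(c) Let $\dot H\in\mathcal S(\tilde H)$. Since $L^\sim\tilde y$ is antistable, (2) gives $[L^\sim\dot H]_+=\hat C\tilde x$. By (10),
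$$\langle EW_i,\dot HW_i\rangle=\langle U\Phi_i,L^\sim\dot H\rangle=\langle[U\Phi_i]_-,L^\sim\dot H\rangle.$$
Put $\alpha=\|W_i^{-1}\|_\infty^{-1}$ and $\beta=\|W_i\|_\infty$. Then $\delta\le\|[U\Phi_i]_-\|/(\alpha\hat e)$.

Consider the map $uW_i\mapsto[u\Phi_i]_-$, where $u$ ranges over rows in $\mathcal H_2$. Its rank is at most $n_i$, which bounds the degree of the antistable part of $\Phi_i$. Its norm is at most $\beta-\alpha$, because
$$[u\Phi_i]_-=\big[uW_i(W_i^\sim-\alpha\beta W_i^{-1})\big]_-,\qquad\|W_i^\sim-\alpha\beta W_i^{-1}\|_\infty\le\beta-\alpha.$$
Let $\Pi$ project onto the orthogonal complement of its kernel within its domain. Then
$$\delta_k\le(\kappa-1)\|\Pi(U_kW_i)\|/\hat e_k.$$
By (11), Lemma 3.5 applies to the functions $U_kW_i$ with $c=\kappa$ and $t\le n_i$. ∎

By Proposition 3.1, no constant depending only on the weights can make (b) true for the double-sided FWHMOR. For all-pass weights, $\kappa=1$ and the theorem gives exact stationarity.

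**Remark 2 (geometric decay).** For scalar systems, unweighted stationarity gives $F=G-\tilde G=b^2F_0$, where $b$ is the Blaschke product of the ROM and $\|F_0\|=e$. Suppose the weights are regular and the zeros $\zeta$ of $\theta$ are simple. Then $\Pi_\theta F$ is a fixed linear function of the values $F(\zeta)$. Hence (14) yields $\gamma\le c_W\max_\zeta|b(\zeta)|^2$, with $c_W$ depending only on the weights. This bound decays geometrically in $r$ whenever the reduced poles stay in a fixed compact subset of the open left half-plane.

**Remark 3 (regularity is needed).** Let $W_o=1$ and $W_i=1/(s+1)$. Then $F=\mathcal TE=(E(s)-E(1))/(1-s)$, and
$$\|E_w\|^2=\|F\|^2+\tfrac12F_\infty^2,\qquad F_\infty=\lim_{s\to\infty}sF(s).$$
Take
$$G=\sum_{l=1}^{N+1}\frac{2^{-l}}{s+1}\Big(\frac{s-1}{s+1}\Big)^{3^l}.$$
The error of each of the first $N$ partial sums is divisible by the square of that sum's Blaschke product. These sums therefore give corrected fixed points. Orthogonality of the terms gives $e_{k+1}\le e_k/2$ and $\|E_w\|\le F_\infty$. The tangent direction $\dot H=2/(s+1)$ has weighted norm $1$, and its weighted inner product with the error is $F_\infty/2$. Thus $\delta_k\ge\frac12$ for all $k$, however large $N$ is.

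## 4. Frequency-weighted $\mathcal H_2$-suboptimal MOR

This section states the iteration, compares its best fixed points with the global weighted optimum, and shows that the comparison is sharp.

### 4.1. Corrected Fixed-point Iteration

**Algorithm 1.**

*Input:* $(A,B,C)$, the weights, and an initial guess $(\tilde A,\tilde B_\star,\tilde C_\star)$. *Output:* a ROM $(\tilde A,\tilde B,\tilde C)$.

1. Compute $M_i$ and $M_o$.
2. Compute $P_{13},Q_{14}$ from (3) and $B_\star,C_\star$ from (6).
3. Until convergence, solve (8), choose biorthogonal bases $\tilde V,\tilde W$ of the two ranges, and update $(\tilde A,\tilde B_\star,\tilde C_\star)$ by (7).
4. Recover $\tilde B,\tilde C$ by inverting the linear maps of Proposition 3.2(c).

Step 3 is the unweighted two-sided iteration (Van Dooren et al., 2008), and any unweighted $\mathcal H_2$ method can replace it. As in FWHMOR, each pass needs two $n\times r$ Sylvester equations. The sizes of Steps 1 and 4 do not depend on $n$. Convergence is not claimed here. Theorem 3.6 applies to every stable fixed point, whereas the guarantees below assume that the unweighted problem is solved globally.

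### 4.2. Distance to the Global Optimum

Let $\deg H=n$, and put
$$\operatorname{opt}_r=\inf_{\tilde H\in\Sigma_r}\|E_w\|,\qquad\mu_r=\min_{\tilde G\in\Sigma_r}\|G-\tilde G\|.$$
By (5) and Proposition 3.2(c), $\mu_r\le\operatorname{opt}_r$. For each $1\le r<n$, choose any best approximant $\tilde G_r$ of $G$. Let $\tilde H_r=\mathcal T^{-1}\tilde G_r$ be the corresponding corrected fixed point. Its relative excess is
$$\rho_r=\frac{\|W_o(H-\tilde H_r)W_i\|^2}{\operatorname{opt}_r^2}-1.$$

**Theorem 4.1.** *For regular weights and every stable $H$,*
$$\sum_{r=1}^{n-1}\rho_r^2\le4d^2(\kappa^2-1)^2.$$
*In particular, for every $\varepsilon>0$, the weighted error of $\tilde H_r$ is at most $(1+\varepsilon)\operatorname{opt}_r$ for all but at most $d^2(\kappa^2-1)^2/\varepsilon^2$ orders $r$.*

*Proof.* If $d=0$, then $\mathcal R=0$ and every $\rho_r$ vanishes. Otherwise, put $F_r=G-\tilde G_r$. From $\mu_r\le\operatorname{opt}_r$ and (14),
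$$0\le\rho_r\le\gamma_r^2\le(\kappa^2-1)a_r.$$
The entries of $\Pi_\theta F_r$ have the common denominator $\chi$, so $\Pi_\theta F_r\in\Sigma_d$. The competitor $\tilde G_r+\Pi_\theta F_r$ shows that $\mu_{r+d}^2\le(1-a_r)\mu_r^2$. Consequently,
$$a_r\le2(1-\mu_{r+d}/\mu_r).$$
Apply (15) to one residue class of $r$ modulo $d$, noting that $\mu_r=0$ for $r\ge n$. This gives $\sum a_r^2\le4d$ on that class, and there are $d$ classes. The last assertion holds because every exceptional order has $\rho_r>2\varepsilon$. ∎

A few additional states remove the excess at every order. They also cover weights that are not regular.

**Theorem 4.2.** *Let $H$ be stable and $1\le r<\deg H$.*

*(a) For regular weights, $\tilde H_r$ can be extended explicitly to a model in $\Sigma_{r+\nu}$ whose weighted error is at most $\mu_r$. Thus*
$$\operatorname{opt}_{r+\nu}\le\mu_r\le\operatorname{opt}_r.$$

*(b) For arbitrary stable square weights, apply (a) to the spectra $\Phi_i+\eta I$ and $\Phi_o+\eta I$. The resulting models lie in $\Sigma_{r+\nu}$. As $\eta\downarrow0$, the upper limit of their errors in the original weighted norm is at most $\operatorname{opt}_r$.*

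*Proof.* (a) Choose spectral factors $\Phi_i=\Psi_i\Psi_i^\sim$ and $\Phi_o=\Psi_o^\sim\Psi_o$ of degrees at most $n_i$ and $n_o$, stable and with stable proper inverses. For $E=H-\tilde H_r$, put
$$Z=-M_o^{-\sim}(\mathcal RE)M_i^{-\sim},\qquad\Delta=\Psi_o^{-1}[\Psi_oZ\Psi_i]_+\Psi_i^{-1}.$$
Then $M_o^\sim(E+Z)M_i^\sim=\mathcal TE$. The weighted error of the stable model $\tilde H_r-\Delta$ is therefore
$$\|\Psi_o(E+\Delta)\Psi_i\|=\|[\Psi_o(E+Z)\Psi_i]_+\|\le\|\mathcal TE\|=\mu_r.$$
Since $Z$ is antistable,
$$\Delta=-\big[\Psi_o^{-1}[\Psi_oZ\Psi_i]_-\Psi_i^{-1}\big]_+.$$
The series connection inside the outer brackets has a state matrix with at most $\nu$ stable eigenvalues. Hence $\Delta\in\Sigma_\nu$.

(b) The shifted spectra belong to regular weights of orders at most $n_i$ and $n_o$. For each model, the shifted error decreases to the original error as $\eta\downarrow0$. The shifted optimal values therefore decrease to $\operatorname{opt}_r$, and (a) gives the claim. ∎

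### 4.3. Sharpness of the Bound

In this subsection, $W_o=1$ and $W_i=M_i=(s+1)/(s+2)$. For $\operatorname{Re}\zeta>0$, let
$$\phi_\zeta=\frac{\sqrt{2\operatorname{Re}\zeta}}{s+\bar\zeta}.$$
In the complex Hardy space, $\|\phi_\zeta\|=1$ and $\langle f,\phi_\zeta\rangle=\sqrt{2\operatorname{Re}\zeta}\,f(\zeta)$.

For $F=\mathcal TE$, partial fractions give $\mathcal RE=E(2)/(s-2)$ and $F(1)=E(2)$. Hence
$$\|E_w\|^2=\|F\|^2+\tfrac14F(1)^2=\|F\|^2+\tfrac18\langle F,\phi_1\rangle^2.\tag{16}$$
Write $a(F)=\langle F,\phi_1\rangle^2/\|F\|^2$. We construct a block for which $a(F)$ is at least a constant times $1/N$ at $N/40$ orders, and then combine $N$ blocks at separated scales.

**Lemma 4.3.** *Let $N$ be a positive multiple of $40$, and let $\frac1{100}\le N\sqrt\tau\le\frac1{60}$. Put*
$$S=\sum_{1\le|l|\le N}\phi_{\lambda_l},\qquad\lambda_l=\tau+jl/N.$$
*For even $q$ with $2\le q\le N/20$, the error $F$ of every best approximant of $S$ in $\Sigma_q$ satisfies $a(F)\ge10^{-4}/(2.2N)$. The Blaschke product $b_S$ of $S$ satisfies $b_S(1)^2\ge1-1/(450N)$.*

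*Proof.* Put $\psi(\zeta)=\sum_l|\langle\phi_\zeta,\phi_{\lambda_l}\rangle|$. Each term equals $2\sqrt{\tau\operatorname{Re}\zeta}/|\zeta+\bar\lambda_l|$, and so is at most $\sqrt{2\tau/|\operatorname{Im}\zeta-l/N|}$.

Omit a grid point $l/N$ nearest to $\operatorname{Im}\zeta$. The $k$-th nearest remaining point is at distance at least $k/(2N)$. The remaining terms therefore sum to at most $4\sqrt2N\sqrt\tau\le0.1$. For real $\zeta$, no point needs to be omitted. Thus
$$\psi(\zeta)\le0.1+\min\big(1,2\sqrt{\tau/\operatorname{Re}\zeta}\big),\qquad\psi(\zeta)\le0.1\ \text{ for real }\zeta.\tag{17}$$
The same estimate gives $1.8N\le\|S\|^2\le2.2N$.

Adding a zero $\zeta$ to a Blaschke product $b$ adds the orthogonal direction $b\phi_\zeta$ to $\mathcal K_b$. This increases $\|\Pi_bS\|^2$ by
$$|\langle b\phi_\zeta,S\rangle|^2=\Big|\sum_lb(\lambda_l)\langle\phi_\zeta,\phi_{\lambda_l}\rangle\Big|^2\le\psi(\zeta)^2\le1.21.\tag{18}$$

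A best approximant with Blaschke product $b$ equals $\Pi_bS$. Hence a best error $F'$ at degree $q-2$ satisfies
$$\langle F',S\rangle=\|F'\|^2\ge1.8N-1.21q\ge1.6N.$$
Some $l$ therefore has $|\langle F',\phi_{\lambda_l}\rangle|\ge0.8$. The projection of $F'$ onto the span of $\phi_{\lambda_l}$ and $\phi_{\lambda_{-l}}$ is real and has degree at most two. So the best squared error falls by at least $0.64$ between degrees $q-2$ and $q$.

Now let $\Pi_bS$ be best at degree $q$. Group the zeros of $b$ into conjugate pairs and real pairs. Removing a pair $\{\zeta,\zeta'\}$ and using (18) gives $\psi(\zeta)^2+\psi(\zeta')^2\ge0.64$. By (17) and the symmetry $\psi(\bar\zeta)=\psi(\zeta)$, no zero is real and every zero has $\operatorname{Re}\zeta\le20\tau$.

For any Blaschke product, $\|\Pi_b\phi_1\|^2=1-|b(1)|^2\le4\sum_\zeta\operatorname{Re}\zeta$. This proves the assertion on $b_S$. It also gives
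$$|\langle\Pi_bS,\phi_1\rangle|\le\sqrt{1.21q\cdot80q\tau}\le\tfrac12N\sqrt\tau.$$
On the other hand,
$$\langle S,\phi_1\rangle=2\sqrt\tau\sum_l\operatorname{Re}\frac1{1+\bar\lambda_l}\ge1.6N\sqrt\tau.$$
Thus $\langle F,\phi_1\rangle\ge10^{-2}$, while $\|F\|^2\le2.2N$. ∎

For the next lemma, let $G_1$ be a stable strictly proper scalar system of degree $n_1\ge1$ with Blaschke product $b$. Let $R$ be stable and strictly proper, with simple poles that are not poles of $G_1$. Dividing its residue at each pole $\lambda$ by $b(-\lambda)^2$ gives a function $R^b$ with the same poles and with $[(b^\sim)^2R^b]_+=R$.

**Lemma 4.4.** *Let $S$ be such a function. Let $F_\eta$ be the error of any best approximant of $G_1+\eta S^b$ in $\Sigma_{n_1+q}$. Every sequence $\eta\downarrow0$ has a subsequence along which $F_\eta/\eta\to b^2F$ in norm, where $F$ is the error of a best approximant of $S$ in $\Sigma_q$.*

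*Proof.* Put $\mu=\operatorname{dist}(S,\Sigma_q)$. For $R\in\Sigma_q$ as above,
$$S^b-R^b=b^2(S-R)+T,\qquad T\in\mathcal K_{b^2}=\mathcal S(G_1).$$
The function $G_1+\eta T$ is within $O(\eta^2)$ of $\Sigma_{n_1}$. Such functions $R$ are dense in $\Sigma_q$, so $\limsup\|F_\eta\|/\eta\le\mu$.

Pass to a subsequence on which $F_\eta/\eta$ converges weakly to some $F_0$. The approximants are $G_1+\eta D_\eta$, with $D_\eta\to D=S^b-F_0$ weakly.

The Hankel form of $G_1$ is nondegenerate on $\mathcal K_b$, and it vanishes when either argument is a multiple of $b$. Form two lists by appending $bg_0,\dots,bg_q$ and $bg'_0,\dots,bg'_q$, respectively, to a basis of $\mathcal K_b$. Here the $g_k,g'_l$ are arbitrary stable strictly proper rational functions. By Kronecker's theorem, the matrix of the Hankel form of $G_1+\eta D_\eta$ on these lists is singular.

Divide its last $q+1$ rows by $\eta$ and let $\eta\to0$. The limit is block triangular, with an invertible first block. Hence $\det[\langle D,b^2g_kg'_l\rangle]=0$. By Kronecker's theorem again, $R:=[(b^\sim)^2D]_+\in\Sigma_q$. Therefore
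$$\mu\le\|S-R\|=\|[(b^\sim)^2F_0]_+\|\le\|F_0\|\le\liminf\|F_\eta\|/\eta\le\mu.$$
Equality holds throughout. Thus $R$ is a best approximant, $F_0=b^2(S-R)$, and the convergence is in norm. ∎

**Theorem 4.5.** *Let $W_o=1$ and $W_i=(s+1)/(s+2)$. For every positive multiple $N$ of $40$, there is a stable scalar $H$ of degree $2N^2+1$ such that $\rho_r>10^{-8}/N$ for at least $N^2/40$ orders $r$, whichever best approximants are chosen. Consequently, neither the exponent of $\rho_r$ nor that of $1/\varepsilon$ in Theorem 4.1 can be lowered.*

*Proof.* Start with $G_0=1/(s+3)$. Choose $N$ blocks $S_k$ from Lemma 4.3 with distinct values of $\tau$. Define
$$G_k=G_{k-1}+\eta_kS_k^{\,b},$$
where $b$ is the Blaschke product of $G_{k-1}$. At every step, $b(1)^2\ge\frac14(1-\frac1{450})$, so $b(1)^4>0.05$.

Since $a(b^2F)=b(1)^4a(F)$, Lemmas 4.3 and 4.4 show the following for sufficiently small $\eta_k$. At the orders $1+2N(k-1)+q$, with $q=2,4,\dots,N/20$, every best error for $G_k$ satisfies
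$$a(F)>2\cdot10^{-6}/N.\tag{19}$$

These strict inequalities persist at the orders treated earlier. Indeed, as $\eta_k\to0$, any sequence of best errors at such an order has a weakly convergent subsequence. Its limit is a best error for $G_{k-1}$, and the norms converge, so the convergence is in norm. Thus $G=G_N$ satisfies (19) at $N^2/40$ orders.

We also take the $\eta_k$ so small that every best approximant $\tilde G_r$ with $r\ge1$ has $a(\tilde G_r)\ge\frac12$. This is possible because $a(G_0)=\frac34$ and $\|\tilde G_r-G_0\|\le2\|G-G_0\|$. Put $H=\mathcal T^{-1}G$.

Fix one of the orders in (19), and let $b$ now be the Blaschke product of $\tilde G_r$. Put
$$F=G-\tilde G_r,\qquad h=\Pi_b\phi_1,\qquad\alpha=\langle F,\phi_1\rangle,\qquad\beta=\|h\|^2.$$
Then $F\perp h$ and $\frac12\le a(\tilde G_r)\le\beta\le1$. By (16), the model $\mathcal T^{-1}(\tilde G_r+th)\in\Sigma_r$ has squared weighted error
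$$\|F\|^2+t^2\beta+\tfrac18(\alpha-t\beta)^2.$$
Taking $t=\alpha/(8+\beta)$ in place of $t=0$ lowers this by $\alpha^2\beta/(8(8+\beta))\ge\alpha^2/144$. Since $\operatorname{opt}_r^2\le\frac98\|F\|^2$, we obtain $\rho_r\ge a(F)/162>10^{-8}/N$. ∎

## 5. Illustrative Examples

Both examples use the weights of Section 4.3 and can be checked by hand. For these weights, $\mathcal T$ multiplies the residue at a simple pole $-a$ by $(1+a)/(2+a)$.

### 5.1. A Certificate of Global Near-optimality

Take
$$H=\frac{3/2}{s+1}+\frac{33/10}{s+9},\qquad G=\frac1{s+1}+\frac3{s+9}.$$
The best first-order approximant of $G$ with pole $-\sigma$ has squared error $\frac85-2\sigma G(\sigma)^2$. With $u=\sqrt\sigma+3/\sqrt\sigma\ge2\sqrt3$, we have $\sqrt\sigma\,G(\sigma)=4u/(u^2+4)$. This is largest at $\sigma=3$. Hence
$$\tilde G_1=\frac3{s+3},\qquad\tilde H_1=\frac{15/4}{s+3},\qquad\mu_1^2=\frac1{10},\qquad F(1)=\frac1{20}.$$
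By (16), $0.1\le\operatorname{opt}_1^2\le\|E_w\|^2=0.100625$. The error of $\tilde H_1$ is thus within $0.32\%$ of the global weighted optimum.

### 5.2. Exact Stationarity Without Hypothesis (4)

Take
$$\tilde G=\frac1{s+3},\qquad G=\tilde G+\frac{(s-3)^2(s-1)}{(s+3)^4},$$
and a minimal realization of $H=\mathcal T^{-1}G$. The double zero of the error at $3$ makes $\tilde H=\mathcal T^{-1}\tilde G$ a corrected fixed point. The number $\Delta_i$ is a multiple of $E(2)=F(1)=0$, and $\Delta_o$ is absent. By Theorem 3.3, the weighted optimality conditions hold exactly.

However, $P_{13}$ is a nonzero multiple of the cyclic vector $(2I-A)^{-1}B$, and $P_\star$ is a nonzero multiple of $(3I-A)^{-1}(I-A)P_{13}$. These two vectors are independent. By (6), $P_{13}\notin\operatorname{Ran}P_{12}$, so (4) fails.

## 6. Conclusion

For regular weights, the near-optimality of the corrected projection does not require exact reproduction of the cross-Gramians. The deviations of its stable fixed points obey a bound that depends only on the weights. Its best fixed points are within a factor $1+\varepsilon$ of the global weighted optimum at all but $O(\varepsilon^{-2})$ orders, and this count is sharp in $\varepsilon$. The uncorrected projection obeys a similar deviation bound for one weight, but not in general for two.

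The bounds control the number of exceptional orders and do not locate them. The global guarantees presuppose a global solution of the unweighted problem, and for weights that are not regular they use $n_i+n_o$ additional states. Convergence of the iteration and the best dependence of the constants on $d$ and $\kappa$ are not settled here.
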